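# When Is Maximum Likelihood All You Need? Covariate Shift in Singular Models and Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum likelihood estimation (MLE) on source data is known to be minimax optimal for well-specified covariate shift when the Fisher information is invertible, the minimizer is unique, and the sample size exceeds a burn-in. We remove all three conditions for models with an exponential-family output. Our benchmark is an oracle that knows the source, the target, and that the truth is one of two given parameters. We prove that MLE matches this oracle on every instance, up to constants, if and only if the model has a finite doubling dimension $K$ uniformly over covariate distributions. When MLE does not match the oracle, no estimator does. For squared loss, MLE reaches four times the oracle's error with $O(K)$ times its sample size, and the latter factor tends to one at high confidence.

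Our main technical result bounds $K$ for models that are holomorphic in their parameters. The bound is polynomial in the size of the network for sigmoid and softmax architectures, and finite for every compact analytic model. It follows from a Bézout-type volume inequality that depends neither on the number of covariate values nor on their probabilities. In contrast, MLE loses a factor $\log n$ for a single ReLU neuron.

## 1 Introduction

Predictors are often trained on covariates from one distribution and deployed on another. Under covariate shift the law of $Y$ given $X$ is common to both domains, and many methods try to correct for the change in $X$, most prominently importance weighting (Shimodaira, 2000). Ge et al. (2023) showed that a well-specified parametric model needs no correction. Up to a logarithm in the dimension and confidence level, plain MLE attains the minimax risk $\mathrm{Tr}(\mathcal I_T\mathcal I_S^{-1})/n$, where $\mathcal I_S$ and $\mathcal I_T$ are the source and target Fisher information. They motivate well-specification by the expressiveness of large modern models.

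Their theory, however, does not reach those models. It requires an invertible $\mathcal I_S$, an essentially unique minimizer, and a sample size beyond a threshold that grows with $\|\mathcal I_S^{-1}\|$. A neural network has many equivalent parameter vectors, and its Fisher information is singular when a unit is redundant. The trace is then undefined, and the risk need not be of order $1/n$. Ge et al. leave the removal of these conditions open. The underlying question is:

> *For which models is MLE optimal under every covariate shift?*

**Our contributions.**

1. We compare MLE with an oracle that knows both covariate distributions and only has to handle two candidate parameters. If the model has finite *uniform doubling dimension* $K$, then MLE matches the oracle for every source, target, true parameter and sample size (Theorem 3.3). If $K=\infty$, no estimator does (Theorem 3.4).

2. We bound $K$ for holomorphic models in terms of the number of solutions of systems that involve only $O(d)$ covariate values, where $d$ is the number of parameters (Theorem 3.5). This is the main technical result.

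3. We deduce that $K$ is polynomial in the size of any network built from arithmetic, exponentials and logarithms. It is $O(d\log 2k)$ for polynomial models of degree $k$, and finite for all compact analytic models (Section 4).

4. We show that MLE can be worse than the minimax estimator by a factor $\log n$ for one ReLU neuron, and by a factor of order $d$ in a quadratic model (Section 5).

**Regular versus singular models.** For regular models and large $n$, the trace formula of Ge et al. is sharper than our bound in its dependence on the dimension. Proposition 5.2 shows that this advantage cannot survive at singularities. What survives is that the price of using MLE depends on the model alone, however badly the source covers the target.

### 1.1 Related work

**Parametric covariate shift.** Shimodaira (2000) and Ge et al. (2023) treat regular models. Ge et al. (2025) allow several source minimizers and select among them with a penalty. They assume that the truth is the simplest minimizer, and their guarantees require a burn-in. Hanneke and Kpotufe (2024) express transfer rates through a modulus relating source and target risks. Ma et al. (2023) show that empirical risk minimization can be suboptimal in kernel classes.

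**Local entropy and two-point bounds.** That local entropy gives rates without logarithms is due to Le Cam (1973) and Birgé (1983). Peeling and chaining for the likelihood are classical; see Wong and Shen (1995). Our benchmark follows Donoho and Liu (1991) and Cai and Low (2015). We use these tools while retaining the exact testing exponent of Chernoff (1952).

**Singular models and neural networks.** Watanabe (2009) obtains $1/n$ asymptotics in analytic models for a fixed true distribution without shift. Doss et al. (2023) bound the local entropy of Gaussian mixtures through moment tensors. Karpinski and Macintyre (1997) bound the VC dimension of sigmoid networks using Khovanskii's theorem, and we borrow this use of the theorem. VC and Lipschitz bounds control global entropy, which leaves an unbounded factor $\log n$ in the comparison with the oracle. Covering bounds from tame geometry (Yomdin and Comte, 2004) depend on the ambient dimension, which here is the number of covariate values. We know of no earlier distribution-free polynomial bound on the local entropy of sigmoid networks.

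**Volumes of holomorphic maps.** Counting separated points by Lelong's inequality on a graph is an idea of Gromov (2003). The volume we bound is the expected number of zeros of a random system (Edelman and Kostlan, 1995). The inequality of Chern et al. (1969) controls such volumes by the size of a potential, which here diverges at small scales. Growth conditions alone do not give Bézout bounds (Cornalba and Shiffman, 1972). Our proof combines the Cauchy–Binet formula with a length–area argument in the spirit of Ahlfors.

## 2 Background and Problem Formulation

**Notations.** We write $c$ for positive absolute constants. We write $C\ge1$ for constants that depend only on $\lambda,\Lambda,M$ in Assumption A. Both may change between occurrences. Norms are Euclidean.

### 2.1 Covariate shift and excess risk

We observe $n$ independent pairs with $x_i\sim\mathbb P_S$ and $y_i\mid x_i\sim f(\cdot\mid x_i;\beta^\star)$, where $\beta^\star\in\Theta$. The target covariate distribution $\mathbb P_T$ is arbitrary.

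**Assumption A.**

- **A.1** The set $\Theta\subset\mathbb R^d$ is compact. The predictor $\eta_\beta(x)\in\mathbb R^q$ is measurable in $x$, continuous in $\beta$, and satisfies $\|\eta_\beta(x)\|\le M$.
- **A.2** With respect to a measure $\nu$ on $\mathbb R^q$, $f(y\mid x;\beta)=\exp\{\eta_\beta(x)^\top y-\psi(\eta_\beta(x))\}$. The log-partition function $\psi$ is finite with $\nabla^2\psi\preceq\Lambda I$ on $\mathbb R^q$. On the ball of radius $M$, $\nabla^2\psi\succeq\lambda I$ with $\lambda>0$.

This covers Gaussian regression, logistic loss and softmax cross-entropy. Put $\kappa=\Lambda/\lambda$, so that $\kappa=1$ for squared loss.

For a covariate distribution $P$, let
$$D_P(\beta,\beta')^2=\mathbb E_P\|\eta_\beta(x)-\eta_{\beta'}(x)\|^2,$$
and write $D_S,D_T$ for the source and target versions. An *estimator* returns any function $\hat\eta$ with $\|\hat\eta\|\le M$, not necessarily in the model. Its excess risk is its excess log loss on the target:
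$$R_{\beta^\star}(\hat\eta)=\mathbb E_T\big[\psi(\hat\eta)-\psi(\eta_{\beta^\star})-\nabla\psi(\eta_{\beta^\star})^\top(\hat\eta-\eta_{\beta^\star})\big].$$
We abbreviate $R_{\beta^\star}(\eta_\beta)$ to $R_{\beta^\star}(\beta)$. By A.2,
$$\tfrac\lambda2\,\mathbb E_T\|\hat\eta-\eta_{\beta^\star}\|^2\le R_{\beta^\star}(\hat\eta)\le\tfrac\Lambda2\,\mathbb E_T\|\hat\eta-\eta_{\beta^\star}\|^2.\tag{1}$$

### 2.2 Maximum likelihood estimation and the two-point oracle

Let $\mathcal L_n(\beta)=\prod_i f(y_i\mid x_i;\beta)$. We write $\beta_{\mathsf{MLE}}$ for any measurable maximizer over $\Theta$. Our upper bounds use only that $\mathcal L_n(\beta_{\mathsf{MLE}})\ge\mathcal L_n(\beta^\star)$.

The *oracle risk* at $\beta^\star$ is
$$\varepsilon_n(\beta^\star,\delta)=\sup_{\beta\in\Theta}\ \inf\Big\{\varepsilon\ge0:\ \text{some }\hat\eta\text{ has }\max_{b\in\{\beta^\star,\beta\}}\mathbb P_b\big(R_b(\hat\eta)>\varepsilon\big)\le\delta\Big\}.$$
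Here $\hat\eta$ uses $n$ samples and may depend on $\mathbb P_S,\mathbb P_T,\beta^\star,\beta$. The oracle risk is at most the minimax risk over $\Theta$ at confidence $1-\delta$. An estimator that matches the oracle is therefore minimax, and it also adapts to the instance.

In place of Fisher information we use the Chernoff information of the source,
$$\mathsf C(\beta^\star,\beta)=\max_{0\le\alpha\le1}\ -\log\mathbb E_S\int f(y\mid x;\beta^\star)^{1-\alpha}f(y\mid x;\beta)^{\alpha}\,\mathrm d\nu(y).$$

**Definition.** The *uniform doubling dimension* is the smallest $K\in[1,\infty]$ with the following property. For every $P$, $\beta_0\in\Theta$ and $a>0$, any subset of $\{\beta:D_P(\beta,\beta_0)\le a\}$ with pairwise distances greater than $a/2$ has at most $2^K$ elements.

## 3 Well-Specified Singular Models under Covariate Shift

Assumption A is in force throughout.

### 3.1 Upper bound for MLE

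The first theorem says that MLE rules out a whole set of parameters almost as fast as a test rules out its hardest member.

**Theorem 3.1.** *Suppose $K<\infty$. For every $A\subset\Theta$, every $n$, and every $0\le r\le n\inf_{\beta\in A}\mathsf C(\beta^\star,\beta)$,*
$$\mathbb P_{\beta^\star}\big(\mathcal L_n(\beta)\ge\mathcal L_n(\beta^\star)\text{ for some }\beta\in A\big)\le\big[C(1+r/K)\big]^Ke^{-r}.$$
*In particular, with probability at least $1-\delta$,*
$$D_S(\beta_{\mathsf{MLE}},\beta^\star)^2\le C\,\frac{K+\log(1/\delta)}{n}.\tag{2}$$

### 3.2 Lower bound and optimality

**Theorem 3.2.** *Let $\delta\le1/8$ and $L=\log(1/\delta)$. If $\beta\in\Theta$ satisfies*
$$n\,\mathsf C(\beta^\star,\beta)<\max\big\{L/6,\ L-\log(C\sqrt{1+L})\big\},$$
*then $\varepsilon_n(\beta^\star,\delta)\ge R_{\beta^\star}(\beta)/(4\kappa)$.*

The exponents in the two theorems agree, which gives the main statistical result.

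**Theorem 3.3.** *Suppose $K<\infty$. Let $\mathbb P_S,\mathbb P_T,\beta^\star$ and $n\ge1$ be arbitrary, let $\delta\le1/8$, and put $L=\log(1/\delta)$. If MLE is computed from*
$$n'\ge\Big(1+C\,\frac KL\log\big(2+\tfrac LK\big)\Big)\,n$$
*samples, then with probability at least $1-\delta$,*
$$R_{\beta^\star}(\beta_{\mathsf{MLE}})\le4\kappa\,\varepsilon_n(\beta^\star,\delta).$$

The factor in the sample size is $O(K)$ at fixed confidence and tends to one as $\delta\to0$. The factor $4$ is sharp for squared loss. Indeed, suppose that a model has two parameters, which agree on the source and predict $\pm1$ on the target. Predicting $0$ has risk $1/2$. For one of the two truths, MLE has risk $2$ with probability at least $1/2$.

Say that a rule *competes with the oracle* if there is an integer $A$ with the following property. For all $\mathbb P_S,\mathbb P_T,\beta^\star,n$, the rule uses $An$ samples and has risk at most $A\,\varepsilon_n(\beta^\star,1/8)$ with probability at least $7/8$. The rule may know $\mathbb P_S$ and $\mathbb P_T$.

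**Theorem 3.4.** *The following are equivalent:*

1. *$K<\infty$.*
2. *MLE competes with the oracle.*
3. *Some rule competes with the oracle.*

### 3.3 Doubling dimension of holomorphic models

It remains to bound $K$. The difficulty is that $P$ may charge arbitrarily many covariate values, with probabilities of very different sizes. The next assumption involves only $4d$ covariate values at a time, and no probabilities.

**Assumption B.** The set $\Theta$ lies in a ball of radius $R_\Theta$, and there are $\rho\in(0,R_\Theta]$ and $B\ge1$ such that:

- **B.1** For every $x$, each coordinate of $\beta\mapsto\eta_\beta(x)$ extends holomorphically to $U=\{z\in\mathbb C^d:\operatorname{dist}(z,\Theta)<2\rho\}$.
- **B.2** Call a function *simple* if it is a complex linear combination of two such extensions plus a complex affine function. For all simple $h_1,\dots,h_{2d}$, the system $\operatorname{Re}h_1=\dots=\operatorname{Re}h_{2d}=0$ has at most $B$ nondegenerate solutions in $U$.

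A solution is nondegenerate if the real Jacobian there is invertible.

**Theorem 3.5.** *Under Assumption B,*
$$K\le d\log_2\big(c\,d^5B^2R_\Theta/\rho\big).$$

The proof bounds packing numbers by a Fubini–Study volume of the map from parameters to predictions. The Cauchy–Binet formula writes this volume as a weighted integral over complex curves, each defined by simple functions. A one-dimensional inequality on each curve then lowers the order of the volume by one, at the cost of a factor $c\,d^5B^2$.

## 4 Applications

### 4.1 Neural networks

An *elementary network of size $s$ and range $H\ge1$* computes each coordinate of $\eta_\beta(x)$ with at most $s$ operations from $+,-,\times,\div,\exp,\log$. Its inputs are the parameters and real numbers that depend arbitrarily on $x$. For all $x$ and all $\beta\in\Theta$, we require that:

- every input and intermediate value has modulus at most $H$;
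- every divisor has modulus at least $1/H$;
- every argument of a logarithm is at least $1/H$.

This includes deep networks with sigmoid, tanh, softplus or SiLU units, softmax attention, and layer normalization with a positive stabilizer.

**Theorem 4.1.** *An elementary network satisfies*
$$K\le c\,\big(d^3s^2+ds\log(2H)\big).$$

**Remark (Size).** A fully connected tanh network with inputs in $[-1,1]$ and $d$ weights bounded by $W\ge1$ has $s\le cd$ and $\log H\le cdW$. Thus $K\le c(d^5+d^3W)$. For a fixed loss and output range, MLE matches the oracle with polynomial overhead under every covariate shift.

**Remark (No shift).** When $\mathbb P_T=\mathbb P_S$, (1) and (2) give the distribution-free rate $\mathrm{poly}(d,s,\log H)/n$, with no factor $\log n$.

### 4.2 Polynomial models and phase retrieval

Phase retrieval, low-rank matrix and tensor models, and deep linear networks are polynomial in their parameters. A direct argument gives a sharper bound for them.

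**Proposition 4.2.** *If each coordinate of $\eta_\beta(x)$ is a polynomial of degree at most $k\ge1$ in $\beta$, then $K\le c\,d\log(2k)$.*

**Remark (Excess risk).** The optimal rate need not be $1/n$. Take $\eta_\beta(x)=(x^\top\beta)^2$ with standard Gaussian noise, $\Theta=[0,1]^2$ and $\beta^\star=(1,0)$. Let the source be uniform on $\{e_1,e_2\}$ and the target be the point $e_1+e_2$. The distances to $\beta^\star$ satisfy
$$2D_S^2=(1-\beta_1^2)^2+\beta_2^4,\qquad D_T\le1-\beta_1^2+3\beta_2 .$$
By (2), MLE has risk $O(n^{-1/2})$ at fixed confidence. Theorem 3.2 with $\beta=(1,cn^{-1/4})$ shows that the oracle does no better.

### 4.3 Analytic models

**Proposition 4.3.** *If the covariates lie in a compact set $\mathcal X\subset\mathbb R^p$ and $\eta$ is real analytic near $\mathcal X\times\Theta$, then $K<\infty$.*

This covers, for example, GELU networks with bounded inputs and weights.

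## 5 Limits of Maximum Likelihood Estimation

In both examples the noise is standard Gaussian. The competitor is a single estimator that works for every $\beta^\star$, so the gaps are not artifacts of the oracle.

**Proposition 5.1.** *Let $\eta_\beta(x)=(\beta_1x_1+\beta_2x_2+\beta_3)_+$, with $x$ on the unit circle and $\Theta=[-1,1]^3$. For every large $n$ and every choice of MLE, there are $\mathbb P_S,\mathbb P_T$ and $\varepsilon>0$ such that:*

1. *some estimator has expected risk at most $\varepsilon$ for all $\beta^\star$;*
2. *for some $\beta^\star$, MLE has risk at least $c\,\varepsilon\log n$ with probability at least $1/2$.*

**Proposition 5.2.** *Let $\eta_\beta(x)=\beta^\top x\beta$, where $x$ is a symmetric matrix of operator norm at most one and $\Theta$ is the unit ball of $\mathbb R^d$, $d\ge2$. There are $\mathbb P_S,\mathbb P_T$ such that, for all large $n$:*

1. *some estimator has expected risk at most $d/n$ for all $\beta^\star$;*
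2. *at $\beta^\star=0$, MLE has risk at least $c\,d^2/n$ with probability at least $1/4$.*

The second model has $K\le cd$ by Proposition 4.2. Hence the linear dependence on $K$ in Theorem 3.3 is necessary.

## 6 Conclusion and Discussion

MLE matches the two-point oracle under every covariate shift exactly when the model is uniformly doubling. Sigmoid and softmax networks have this property with a polynomial constant.

Several questions remain. The exponents in Theorem 4.1 come largely from Khovanskii's theorem and are probably not optimal; for moderate $n$, the classical factor of order $d\log n$ is smaller. We also assume a compact parameter set and a bounded exponential-family output, and we do not address computation. Finally, Proposition 5.2 leaves open which estimator has the best dependence on the dimension at a singularity.

## A Proofs for Section 3

We first record two tools.

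**Covering.** A maximal packing is a cover, and the definition of $K$ can be iterated. Hence, for every $P$ and $0<\epsilon\le a$, any subset of a $D_P$-ball of radius $a$ is covered by at most
$$(4a/\epsilon)^K\tag{3}$$
balls of radius $\epsilon$ centered in that subset.

**Tilting.** Fix $b\in\Theta$ and $\alpha\in[0,1]$. Put
$$\bar\eta=(1-\alpha)\eta_{\beta^\star}+\alpha\eta_b,\qquad J=(1-\alpha)\psi(\eta_{\beta^\star})+\alpha\psi(\eta_b)-\psi(\bar\eta).$$
Writing $f_\beta=f(y\mid x;\beta)$, we have $f_{\beta^\star}^{1-\alpha}f_b^\alpha=e^{-J}\exp\{\bar\eta^\top y-\psi(\bar\eta)\}$. Also
$$\tfrac\lambda2\alpha(1-\alpha)\|\eta_b-\eta_{\beta^\star}\|^2\le J\le\tfrac\Lambda2\alpha(1-\alpha)\|\eta_b-\eta_{\beta^\star}\|^2\le\Lambda M^2/2 .$$
Since $e^{-\Lambda M^2/2}\,\mathbb E_SJ\le-\log\mathbb E_Se^{-J}\le\mathbb E_SJ$, we get
$$C^{-1}D_S(\beta^\star,b)^2\le\mathsf C(\beta^\star,b)\le C\,D_S(\beta^\star,b)^2.\tag{4}$$

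Now let $\alpha$ attain the maximum defining $\mathsf C(\beta^\star,b)$. Let $Q$ be the probability measure with density $e^{\mathsf C(\beta^\star,b)}f_{\beta^\star}^{1-\alpha}f_b^\alpha$ with respect to $\mathbb P_S\otimes\nu$. We also write $Q$ for its $n$-fold product. It has two properties.

- **(Q1)** Its covariate marginal has density between $1/C$ and $C$ with respect to $\mathbb P_S$.
- **(Q2)** Given $x$, the label has mean $\nabla\psi(\bar\eta)$ and covariance at least $\lambda I$. Moreover $\mathbb E_Q[e^{v^\top(y-\nabla\psi(\bar\eta))}\mid x]\le e^{\Lambda\|v\|^2/2}$ for all $v$.

### A.1 Proofs for Theorem 3.1

The following lemma shows that a small cell behaves like its center.

**Lemma A.1.** *Let $u\ge\max\{K,n\mathsf C(\beta^\star,b)\}$ and $\mathcal N=\{\beta\in\Theta:nD_S(\beta,b)^2\le K^2/u\}$. Then*
$$\mathbb P_{\beta^\star}\Big(\max_{\beta\in\mathcal N}\mathcal L_n(\beta)\ge\mathcal L_n(\beta^\star)\Big)\le e^{CK-n\mathsf C(\beta^\star,b)}.$$

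*Proof of Theorem 3.1.* For $k\ge0$, let
$$A_k=\{\beta\in A:\ r+k\le n\mathsf C(\beta^\star,\beta)<r+k+1\},\qquad u_k=K+r+k+1.$$
By (4), $A_k$ lies in a $D_S$-ball of radius $\sqrt{Cu_k/n}$. By (3), it is covered by $(Cu_k/K)^K$ cells of radius $K/\sqrt{nu_k}$ centered in $A_k$. Lemma A.1 bounds the probability in question by
$$\sum_{k\ge0}(Cu_k/K)^Ke^{-r-k}.$$
We have $u_k/K\le2(1+r/K)(1+k/(2K))$ and $(1+k/(2K))^K\le e^{k/2}$. Summing proves the first claim.

For (2), take $A=\{\beta:n\mathsf C(\beta^\star,\beta)\ge r\}$ with $r=C(K+\log(1/\delta))$. Then use $(1+r/K)^K\le2^Ke^{r/2}$ and (4). ∎

*Proof of Lemma A.1.* By Markov's inequality, the probability is at most
$$\mathbb E_{\beta^\star}\max_{\mathcal N}\Big(\frac{\mathcal L_n(\beta)}{\mathcal L_n(\beta^\star)}\Big)^\alpha=e^{-n\mathsf C(\beta^\star,b)}\,\mathbb E_Q\max_{\mathcal N}\Big(\frac{\mathcal L_n(\beta)}{\mathcal L_n(b)}\Big)^\alpha .$$
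The last maximum is at least one, so replacing the exponent $\alpha$ by $1$ only increases it. Put $\Delta_\beta=\eta_\beta-\eta_b$ and $\zeta=y-\nabla\psi(\eta_b(x))$. By convexity of $\psi$,
$$\log\frac{\mathcal L_n(\beta)}{\mathcal L_n(b)}\le\sum_i\Delta_\beta(x_i)^\top\zeta_i .$$
It therefore suffices to bound $\mathbb E_Q\exp(\max_{\mathcal N}\sum_i\Delta_\beta(x_i)^\top\zeta_i)$ by $e^{CK}$.

By (Q2), $\|\mathbb E_Q[\zeta\mid x]\|\le\Lambda\|\eta_b-\eta_{\beta^\star}\|\le2\Lambda M$. By (Q1) and (4), every $\beta\in\mathcal N$ satisfies
$$n\,|\mathbb E_Q\Delta_\beta^\top\zeta|\le Cn\,D_S(\beta,b)\,D_S(b,\beta^\star)\le CK .$$
Centering and symmetrizing with independent signs $\epsilon_i$ bounds the expectation by
$$e^{CK}\,\mathbb E\exp\Big(2\max_{\mathcal N}\sum_i\epsilon_i\Delta_\beta(x_i)^\top\zeta_i\Big).$$

Given the covariates, the vectors $\epsilon_i\zeta_i$ are independent, centered and $C$-sub-Gaussian. Let $Z=\max_{\mathcal N}\sum_i\|\Delta_\beta(x_i)\|^2$. Apply Lemma D.1 conditionally, using (3) for the empirical covariate distribution. The last display is then at most $e^{CK}\,\mathbb E_Qe^{CZ}$.

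It remains to control $Z$. We have $n\mathbb E_Q\|\Delta_\beta\|^2\le CK$ on $\mathcal N$, and
$$\big|\|\Delta_\beta\|^2-\|\Delta_{\beta'}\|^2\big|\le4M\|\Delta_\beta-\Delta_{\beta'}\|.$$
Symmetrization and Lemma D.1 give $\mathbb E_QZ\le CK+C\sqrt{K\,\mathbb E_QZ}$. Hence $\mathbb E_QZ\le CK$. Lemma D.2, applied to $Z/(4M^2)$, gives $\mathbb E_Qe^{CZ}\le e^{C'K}$. ∎

### A.2 Proofs for Theorem 3.2

Let $r=n\mathsf C(\beta^\star,\beta)$, and let $O=\int\min(\mathrm d\mathbb P_{\beta^\star},\mathrm d\mathbb P_\beta)$ be the overlap of the two sample laws.

**Lemma A.2.** *$O\ge\max\{\tfrac12e^{-2r},\ e^{-r}/(C\sqrt{1+r})\}$.*

*Proof of Theorem 3.2.* Suppose that $\varepsilon_n(\beta^\star,\delta)<\varepsilon<R_{\beta^\star}(\beta)/(4\kappa)$. Then some estimator has risk at most $\varepsilon$ with probability at least $1-\delta$ under each of $\beta^\star$ and $\beta$.

By (1), $D_T(\beta,\beta^\star)>2\sqrt{2\varepsilon/\lambda}$. Again by (1), risk at most $\varepsilon$ forces $L^2(\mathbb P_T)$ error at most $\sqrt{2\varepsilon/\lambda}$. The two success events are therefore disjoint, and $O\le2\delta$.

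The first bound of Lemma A.2 gives $2r\ge L-\log4\ge L/3$. The second gives either $r\ge L$ or $e^{-r}\le C\delta\sqrt{1+L}$. This contradicts the hypothesis. ∎

*Proof of Lemma A.2.* The first bound is Le Cam's inequality $O\ge\frac12(\int\sqrt{\mathrm d\mathbb P_{\beta^\star}\mathrm d\mathbb P_\beta})^2$.

For the second, we may assume $r>0$. Use the tilted law $Q$ with $b=\beta$, and let $W=\log(f_\beta/f_{\beta^\star})$. The function of $\alpha$ defining $\mathsf C$ vanishes at $0$ and $1$. Its maximizer is thus interior, which gives $\mathbb E_QW=0$.

With $\Delta=\eta_\beta-\eta_{\beta^\star}$, we can write $W=\Delta^\top(y-\nabla\psi(\bar\eta))+e(x)$, where $|e|\le\Lambda\|\Delta\|^2$. By (Q1), (Q2), (4) and $\|\Delta\|\le2M$,
$$r/C\le v:=n\mathbb E_QW^2\le Cr,\qquad\mathbb E_Q|W|^3\le C\,\mathbb E_QW^2 .$$

Let $\Sigma=\sum_iW(x_i,y_i)$. By the Berry–Esseen theorem, the distribution function of $\Sigma/\sqrt v$ is within $C/\sqrt v$ of the standard normal one. Fix a large constant $t$ depending only on $C$. If $v\ge t^2$, this gives $Q(|\Sigma|\le t)\ge1/\sqrt v$. If $v<t^2$, Chebyshev's inequality gives $Q(|\Sigma|\le2t)\ge3/4$. Finally,
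$$O=e^{-r}\,\mathbb E_Q\min\{e^{-\alpha\Sigma},e^{(1-\alpha)\Sigma}\}\ge e^{-r-2t}\,Q(|\Sigma|\le2t).\qquad∎$$

### A.3 Proofs for Theorems 3.3 and 3.4

*Proof of Theorem 3.3.* Let $G=K\log(2+L/K)$ and
$$A=\{\beta:R_{\beta^\star}(\beta)>4\kappa\,\varepsilon_n(\beta^\star,\delta)\}.$$
Note that $G\ge\max\{\log2,\log(1+L)\}$. By Theorem 3.2, every $\beta\in A$ has $n\mathsf C(\beta^\star,\beta)\ge\max\{L/6,L-C_1G\}$. If $n'\ge(1+6(C_1+C_2)G/L)\,n$, then
$$n'\mathsf C(\beta^\star,\beta)\ge L+C_2G .$$
Theorem 3.1 with $r=L+C_2G$ gives
$$\mathbb P(\beta_{\mathsf{MLE}}\in A)\le\delta\,\big[C(1+C_2)(2+L/K)^{1-C_2}\big]^K .$$
This is at most $\delta$ when $C_2$ is a large enough constant. ∎

*Proof of Theorem 3.4.* Statement 1 implies 2 by Theorem 3.3, and 2 trivially implies 3. Assume 3 with constant $A$, and take $\mathbb P_S=\mathbb P_T=P$.

We first show that $\varepsilon_n(\beta^\star,1/8)\le C/n$. If $n\mathsf C(\beta^\star,\beta)\ge\log8$, the likelihood ratio test selects the true parameter with probability at least $7/8$. Otherwise, returning $\eta_{\beta^\star}$ has risk at most $C/n$ under both parameters, by (1) and (4). So with $An$ samples the rule has squared $L^2(P)$ error at most $C_1A/n$, with probability at least $7/8$.

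Now take $N\ge2$ parameters in a $D_P$-ball of radius $a$, with pairwise distances greater than $a/2$. Then $a<4M$. With $n=\lceil16C_1A/a^2\rceil$, the rule identifies the true one with probability at least $7/8$. The Kullback–Leibler divergence between any two of the sample laws is at most $2\Lambda a^2An\le CA^2$. Fano's inequality gives $\frac78\log N\le CA^2+\log2$. ∎

### A.4 Proofs for Theorem 3.5

Write $\mathrm d^c=\frac i2(\bar\partial-\partial)$. Then $\mathrm{dd}^c=i\partial\bar\partial$, and $\mathrm d^c\log|h|^2=\mathrm d\arg h$ for holomorphic $h\neq0$. Let $\mathbb B$ be the unit ball of $\mathbb C^d$, and put $\omega=\mathrm{dd}^c\|z\|^2$ and $\phi=1-\|z\|^2$.

The main lemma does not depend on the number of functions or on their scaling.

**Lemma A.3.** *Let $g=(g_0,\dots,g_m)$ be holomorphic near $\overline{\mathbb B}$, with no common zero. Suppose that every system $\operatorname{Re}h_1=\dots=\operatorname{Re}h_{2d}=0$, where each $h_l$ is a linear combination of two of the $g_j$ plus an affine function, has at most $B\ge1$ nondegenerate solutions in $\mathbb B$. Put*
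$$\Omega=\mathrm{dd}^c\log\|g\|^2,\qquad V_k=\int_{\mathbb B}\phi^{2k+2}\,\Omega^k\wedge\omega^{d-k}.$$
*Then $V_k\le c\,d^5B^2\,V_{k-1}$ for $1\le k\le d$.*

*Proof of Theorem 3.5.* Take a finite packing of size $N$ as in the definition of $K$. It involves finitely many integrals against $P$. By Carathéodory's theorem, we may assume that $P$ has finitely many atoms $x_i$, with masses $p_i$. Define the vector
$$F(z)=\Big(\sqrt{p_i}\,\big(\eta_z(x_i)-\eta_{\beta_0}(x_i)\big)/a\Big)_i.\tag{5}$$
At the packing points $\|F\|\le1$, and the values of $F$ are more than $1/2$ apart.

Cover $\Theta$ by $(9R_\Theta/\rho)^d$ Euclidean balls of radius $\rho/4$ centered in $\Theta$. Fix one of them, containing $N'$ packing points. Rescale so that the concentric complex ball of radius $\rho$ becomes $\mathbb B$. By Assumption B, Lemma A.3 applies to $g=(1,F)$.

Consider the graph $\{(z,F(z)):z\in\mathbb B\}$. The open balls of radius $1/4$ around its $N'$ packing points are disjoint, and they lie in $\{\|z\|<1/2,\ \|F\|<5/4\}$. On that region,
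$$\Omega\ge(1+\|F\|^2)^{-2}\,\mathrm{dd}^c\|F\|^2\ge\tfrac17\,\mathrm{dd}^c\|F\|^2 .$$
The volume form of the graph is $(\omega+\mathrm{dd}^c\|F\|^2)^d/d!$. Lelong's inequality (Lemma D.3) and Lemma A.3 give
$$N'\,4^{-2d}\int_{\mathbb B}\omega^d\le\int_{\|z\|<1/2}(\omega+7\Omega)^d\le\Big(\frac43\Big)^{2d+2}\sum_{k=0}^d\binom dk7^kV_k\le(c\,d^5B^2)^d\int_{\mathbb B}\omega^d .$$
Summing over the cover gives $N\le(c\,d^5B^2R_\Theta/\rho)^d$. ∎

*Proof of Lemma A.3.* Discard any $g_j$ that vanishes identically. Fix $k$, and put $p=k+1$ and $\Xi=\Omega^{k-1}\wedge\omega^{d-k}$.

**Step 1: decomposing $\Xi$ into weighted curves.** A *term* is a pair $(I,J)$ with $I\subset\{0,\dots,m\}$, $|I|=k$, and $J\subset\{1,\dots,d\}$, $|J|=d-k$. For each term, fix $j_0\in I$ and set $h=g_{j_0}$. On $\mathcal D=\mathbb B\cap\{h\ne0\}$ define
$$\Pi=\big((g_j/h)_{j\in I\setminus\{j_0\}},\ (z_j)_{j\in J}\big)\in\mathbb C^{d-1},\qquad v=\log\frac{\|g\|^2}{|h|^2},\qquad w=e^{-kv},$$
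$$\sigma=(k-1)!\,(d-k)!\ \bigwedge_{l=1}^{d-1}i\,\mathrm d\Pi_l\wedge\mathrm d\overline{\Pi}_l .$$
The form $\sigma$ is closed and positive, and $\mathrm{dd}^cv=\Omega$ on $\mathcal D$. We claim that, away from the zeros of the $g_j$,
$$\Xi=\sum_{\text{terms}}w\,\sigma.\tag{6}$$

Restrict $\Omega$ to a complex $(k-1)$-plane with linear coordinates. By the Schur complement formula, its determinant there is $\|g\|^{-2k}$ times the Gram determinant of $g,\partial_1g,\dots,\partial_{k-1}g$. By Cauchy–Binet, this Gram determinant is the sum of the squared moduli of the $k\times k$ minors. The minor with rows $I$ equals
$$\pm h^k\det\big(\partial_l(g_j/h)\big)_{l\le k-1,\ j\in I\setminus\{j_0\}}.$$
A $(k-1,k-1)$-form is determined by its restrictions to complex $(k-1)$-planes (Demailly, 2012, §III.1). Wedging with the expansion of $\omega^{d-k}$ proves (6).

**Step 2: integrating by parts.** We have $\mathrm d^c\Xi=0$ and $\mathrm d^c\sigma=0$. Applying $\mathrm d^c$ to (6) therefore gives $\sum w\,\mathrm d^cv\wedge\sigma=0$. Hence
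$$\mathrm d^c\log\|g\|^2\wedge\Xi=\sum_{\text{terms}}w\,\mathrm d\arg h\wedge\sigma .$$
By Stokes' theorem, $V_k=-\int\mathrm d(\phi^{2p})\wedge\mathrm d^c\log\|g\|^2\wedge\Xi$. Let $t_1,\dots,t_{2d}$ be the real coordinates, so that $\mathrm d\phi=-2\sum_lt_l\,\mathrm dt_l$. Then
$$V_k\le4p\sum_{\text{terms}}\sum_{l=1}^{2d}\int_{\mathcal D}\phi^{2p-1}w\,\big|\mathrm dt_l\wedge\mathrm d\arg h\wedge\sigma\big|.\tag{7}$$

**Step 3: using the bound $B$.** Fix a term and a coordinate $t=t_l$. Let $\xi\ge0$ be smooth on $\mathcal D$ and tend to zero at $\partial\mathcal D$. We claim that
$$\int_{\mathcal D}\xi\,\big|\mathrm dt\wedge\mathrm d\arg h\wedge\sigma\big|\le\pi B\int_{\mathcal D}\big|\mathrm dt\wedge\mathrm d\xi\wedge\sigma\big|.\tag{8}$$

Normalize Lebesgue measure $\mathrm d\zeta$ on $\mathbb C^{d-1}$ so that its pullback by $\Pi$ is $\sigma$. Consider a regular preimage of $(\zeta,\tau,e^{i\theta})$ under the map $(\Pi,t,h/|h|)$. It is a nondegenerate solution of
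$$g_j-\zeta_jh=0\ \ (j\in I\setminus\{j_0\}),\qquad z_j=\text{const}\ \ (j\in J),\qquad t=\tau,\qquad\operatorname{Im}(e^{-i\theta}h)=0 .$$
These are $2d$ real equations of the permitted form, so there are at most $B$ such preimages. By the area formula, the left side of (8) is at most
$$2\pi B\iint\ \sup_{\Pi=\zeta,\ t=\tau}\xi\ \ \mathrm d\zeta\,\mathrm d\tau,$$
where an empty supremum is zero.

By Sard's theorem, almost every $(\zeta,\tau)$ is a regular value of $(\Pi,t)$. Its fiber is then a smooth real curve, closed as a subset of $\mathcal D$. Let $t'$ be the real linear function for which $t+it'$ is complex linear. At each point of the fiber, $\mathrm d(t+it')$ is nonzero on the complex line $\ker\mathrm d\Pi$. So $t'$ is strictly monotone along each component, and no component is a circle. Both ends of each component therefore approach $\partial\mathcal D$, which gives
$$\sup_{\text{fiber}}\xi\le\frac12\int_{\text{fiber}}|\mathrm d\xi|.$$
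The coarea formula now yields (8).

**Step 4: bounding the variation of the weight.** Keep the term fixed, and let $\mu$ be the measure $\frac12\omega\wedge\sigma$. Where $\sigma\ne0$, let $\nabla$ denote the Euclidean gradient along the complex line $\ker\mathrm d\Pi$. For real functions $\xi,\xi'$,
$$\mathrm d\xi\wedge\mathrm d^c\xi'\wedge\sigma=\tfrac12\langle\nabla\xi,\nabla\xi'\rangle\,\mathrm d\mu,\qquad|\mathrm dt\wedge\mathrm d\xi\wedge\sigma|\le\|\nabla\xi\|\,\mathrm d\mu .$$
Also $\|\nabla\phi\|\le2$. Define the nonnegative numbers
$$E_0=\int\phi^{2p-2}w\,\mathrm d\mu,\qquad E_1=\int\phi^{2p}w\,\Omega\wedge\sigma .$$
By (6),
$$\sum_{\text{terms}}E_0=\tfrac12V_{k-1},\qquad\sum_{\text{terms}}E_1=V_k.\tag{9}$$

To avoid the zeros of $h$, choose a smooth $\chi:\mathbb R\to[0,1]$ that vanishes for large arguments and satisfies $-1\le\chi'\le0$. Put $\gamma(v)=e^{-kv}\chi(v)$. Then
$$\gamma\le w,\qquad\gamma\le|\gamma'|=-\gamma'\le pw .$$
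Since $\|g\|$ is bounded below, $\gamma(v)$ vanishes near $\{h=0\}$. In particular $E=\int\phi^{2p}|\gamma'(v)|\,\|\nabla v\|^2\,\mathrm d\mu$ is finite.

Stokes' theorem applied to $\phi^{2p}\gamma(v)\,\mathrm d^cv\wedge\sigma$ gives
$$E=2\int\phi^{2p}\gamma\,\Omega\wedge\sigma+2p\int\phi^{2p-1}\gamma\,\langle\nabla\phi,\nabla v\rangle\,\mathrm d\mu\le2E_1+4p\sqrt{E_0E}.$$
The inequality uses $\gamma\le\sqrt{w|\gamma'|}$ and Cauchy–Schwarz. Hence $E\le4E_1+16p^2E_0$.

For $\xi=\phi^{2p-1}\gamma(v)$, Cauchy–Schwarz now gives
$$\int\|\nabla\xi\|\,\mathrm d\mu\le4pE_0+\sqrt{pE_0E}\le8p^{3/2}E_0+2\sqrt{pE_0E_1}.$$
Insert this in (8) and let $\chi\uparrow1$. By monotone convergence,
$$\int_{\mathcal D}\phi^{2p-1}w\,\big|\mathrm dt\wedge\mathrm d\arg h\wedge\sigma\big|\le\pi B\Big(8p^{3/2}E_0+2\sqrt{pE_0E_1}\Big).\tag{10}$$

**Step 5: summing.** Combine (7), (9) and (10), and apply Cauchy–Schwarz to the sum over terms. This gives
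$$V_k\le8\pi pdB\Big(4p^{3/2}V_{k-1}+\sqrt{2p\,V_{k-1}V_k}\Big).$$
Since $V_k<\infty$ and $p\le2d$, we conclude that $V_k\le c\,d^5B^2V_{k-1}$. ∎

## B Proofs for Section 4

### B.1 Proofs for Theorem 4.1

*Assumption B.1.* Perturb the inputs of one operation by complex numbers of modulus at most $\epsilon\le1/(2H)$. The operation remains holomorphic, with the principal branch for the logarithm. Its output moves by at most:

- $2\epsilon$ for a sum or difference;
- $3H\epsilon$ for a product;
- $4H^3\epsilon$ for a quotient;
- $2H\epsilon$ for an exponential or logarithm.

Take $2\rho=(4H^3)^{-s-1}$. By induction, the network is holomorphic on $U$. Every intermediate value there is within $1/(4H^3)$ of its value at a point of $\Theta$. In particular, all imaginary parts have modulus less than $\pi/2$.

*Assumption B.2.* A system of $2d$ simple equations involves at most $4d$ copies of the network. Introduce the real and imaginary parts of the output of every operation as new unknowns. There are then at most $2d+8ds$ real unknowns.

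An operation with inputs $a,b$ and output $o$ contributes one of the complex equations
$$o=a\pm b,\qquad o=ab,\qquad ob=a,\qquad o=e^a,\qquad e^o=a .$$
Their real and imaginary parts have degree at most two in the unknowns, in at most $4ds$ real exponentials, and in at most $4ds$ sine–cosine pairs. The original equations become linear.

The new equations are triangular in the new unknowns, with invertible diagonal blocks. So nondegenerate solutions in $U$ lift injectively to nondegenerate solutions of the enlarged system. Lemma D.4 gives $\log B\le c\,d^2s^2$. Now apply Theorem 3.5 with $R_\Theta=H\sqrt d$. ∎

### B.2 Proofs for Propositions 4.2 and 4.3

*Proof of Proposition 4.2.* Take a packing of size $N\ge2$, and define the real polynomial map $F$ by (5). For two packing points with values $F$ and $F'$, the angle $\theta$ between $(1,F)$ and $(1,F')$ satisfies
$$\sin^2\theta\ge\frac{\|F-F'\|^2}{(1+\|F\|^2)(1+\|F'\|^2)}\ge\frac1{16}.$$
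A standard Gaussian linear form gives the two vectors opposite signs with probability $\theta/\pi\ge1/13$. By a union bound, some $m=\lceil26\log N\rceil+d$ linear forms give the $N$ points distinct strict sign vectors.

These forms are polynomials of degree at most $k$ in $\beta$. Lemma D.5 gives $N\le(4ekm/d)^d$. So $y=(\log N)/d$ satisfies $y\le\log(4ek(26y+2))$, which implies $y\le c\log(2k)$. ∎

*Proof of Proposition 4.3.* By compactness, $\eta$ extends holomorphically to a complex neighborhood of $\mathcal X\times\Theta$. For small $\rho$, we can choose finite unions of closed boxes $\mathcal X'\supset\mathcal X$ and $U'\supset\overline U$ such that the extension is analytic near $\mathcal X'\times U'$. This gives B.1.

The solution sets in $U'$ of the systems in B.2 form a family definable in $\mathbb R_{\rm an}$, indexed by the covariates and coefficients. Nondegenerate solutions are isolated, so Lemma D.6 gives $B<\infty$. Apply Theorem 3.5. ∎

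## C Proofs for Section 5

### C.1 Proofs for Proposition 5.1

Let $\mathbb P_S$ be uniform on $m=\lfloor n^{1/6}\rfloor$ equally spaced points $u_1,\dots,u_m$ of the circle. Let $N_j$ be the number of samples at $u_j$, and put $a^2=m\log m/(4n)$. The function
$$x\mapsto\frac{a\,\big(x^\top u_j-\cos(2\pi/m)\big)_+}{1-\cos(2\pi/m)}$$
equals $a$ at $u_j$ and vanishes at the other points. Since $am^2\to0$, for large $n$ it equals $\eta_{\beta^{(j)}}$ for some $\beta^{(j)}\in\Theta$. Let $\hat\eta$ be the function fitted by MLE, and define
$$\mathcal E_j=\{\hat\eta(u_j)\ge a/2,\ N_j\ge n/(2m)\}.$$

First take $\beta^\star=0$, and write $\hat v=(\hat\eta(x_i))_{i\le n}$. Optimality gives $\|\hat v\|^2\le2\langle y,\hat v\rangle$. Each superlevel set of $\hat v$ consists of the samples in one of at most $m^2$ arcs. Let $Z$ be the maximum of $|\sum_{i\in I}y_i|/\sqrt{|I|}$ over the nonempty sample sets $I$ of these arcs. Then $\mathbb E Z^2\le c\log m$. Sorting $\hat v$ in decreasing order and integrating over levels gives
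$$\langle y,\hat v\rangle\le Z\sum_k\hat v_{(k)}\big(\sqrt k-\sqrt{k-1}\big)\le Z\,\|\hat v\|\sqrt{1+\log n}.$$
Hence $\mathbb E_0\|\hat v\|^2\le c\log^2n$. On the other hand, $\|\hat v\|^2\ge\frac{\log m}{32}\sum_j\mathbf 1_{\mathcal E_j}$. So some $j$ has $\mathbb P_0(\mathcal E_j)\le c(\log n)/m$.

Let $\mathbb P_T$ be the point mass at this $u_j$. Under $\mathbb P_0$, the likelihood ratio of $\beta^{(j)}$ has second moment
$$\big(1+(e^{a^2}-1)/m\big)^n\le e^{2na^2/m}=\sqrt m .$$
By Cauchy–Schwarz, $\mathbb P_{\beta^{(j)}}(\mathcal E_j)\to0$. Also $N_j\ge n/(2m)$ with probability tending to one. So under $\beta^{(j)}$, with probability tending to one, MLE has risk at least $a^2/8=m\log m/(32n)$.

The competitor averages the labels at $u_j$, clips the result to $[-M,M]$ with $M=3$, and returns zero if $N_j=0$. Its expected risk is at most $cm/n$ for every $\beta^\star$. ∎

### C.2 Proofs for Proposition 5.2

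Let $\mathbb P_S$ be uniform on $u_1=I$ and $u_j=e_1e_j^\top+e_je_1^\top$ for $2\le j\le d$. Let $\mathbb P_T$ be the point mass at $u_1$. The clipped average of the labels at $u_1$ has expected risk at most $(1+o(1))\,d/(2n)$, uniformly in $\beta^\star$.

The prediction vector is $v=(\|\beta\|^2,2\beta_1\beta_2,\dots,2\beta_1\beta_d)$. It ranges over $\{v:\|v_{2:d}\|\le v_1\le1\}$. The fitted vector $\hat v$ is the projection of the label averages onto this set, in the norm weighted by the sample counts.

At $\beta^\star=0$, the vector $\sqrt{n/d}\,\hat v$ therefore converges in law to the Euclidean projection of $Z\sim\mathcal N(0,I_d)$ onto the cone $\{\|v_{2:d}\|\le v_1\}$. The first coordinate of this projection is at least $(Z_1+\|Z_{2:d}\|)/2$. For small $c$, the latter exceeds $c\sqrt d$ with probability at least $1/3$. Since the risk is $\hat v_1^2/2$, the claim follows. ∎

## D Auxiliaries

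We use the following published results.

**Lemma D.1** (Dudley; Vershynin, 2018, Theorem 8.1.6). *Let $(X_t)$ be a separable centered process on a pseudometric space, with $X_{t_0}=0$ and $\|X_t-X_{t'}\|_{\psi_2}\le b\operatorname{dist}(t,t')$. Suppose that all points are within distance $a$ of $t_0$, and that the covering numbers are at most $(4a/\epsilon)^K$ for $\epsilon\le a$, where $K\ge1$. Then $\sup_t|X_t|\le cab(\sqrt K+u)$ with probability at least $1-2e^{-u^2}$. Consequently,*
$$\mathbb E\sup_t|X_t|\le cab\sqrt K,\qquad\mathbb E\,e^{\sup_t|X_t|}\le e^{c(K+a^2b^2)}.$$

**Lemma D.2** (Boucheron et al., 2013, Theorem 6.12). *Let $x_1,\dots,x_n$ be independent, and let $Z=\max_\beta\sum_ia_\beta(x_i)$ with $0\le a_\beta\le1$. Then $Z$ is self-bounding, and $\log\mathbb Ee^{tZ}\le(e^t-1)\,\mathbb EZ$ for $t\ge0$.*

**Lemma D.3** (Lelong; Demailly, 2012, §III.5). *Let a closed complex submanifold of dimension $d$ of an open Euclidean ball pass through its center. Then its volume is at least that of a ball of the same radius in $\mathbb C^d$.*

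**Lemma D.4** (Khovanskii, 1991, §1.4). *Consider $N$ equations in $t\in\mathbb R^N$. Suppose that each is a polynomial of degree at most two in $t$, in $k$ functions $e^{\langle a_j,t\rangle}$, and in $k$ pairs $\sin\langle b_j,t\rangle,\cos\langle b_j,t\rangle$. Then there are at most $2^{c(N+k)^2}$ nondegenerate solutions with $|\langle b_j,t\rangle|<\pi/2$ for all $j$.*

**Lemma D.5** (Warren, 1968). *Any $m\ge d$ real polynomials of degree at most $k$ in $d$ variables have at most $(4ekm/d)^d$ strict sign vectors.*

**Lemma D.6** (Gabrielov, 1968; van den Dries, 1986). *Let $\mathbb R_{\rm an}$ be the real field expanded by all analytic functions restricted to compact boxes. In a family of sets definable in $\mathbb R_{\rm an}$, the number of connected components is uniformly bounded.*
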